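\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,tabularx,enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A variational formula for concave preferential attachment from one snapshot, with unknown node rate and unknown edge sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard formula for estimating preferential attachment from one network snapshot requires nodes and edges to have arrived in a steady proportion. Real networks seldom grow in this way, and their edges often join two old nodes under a rule that the analyst does not know. We show that a concave attachment function $A_k$ can be estimated without modelling either the node rate or the choice of edge sources. The estimator of $A_{k-1}/A_k$ is the maximum of an explicit quadratic function built from the in-degrees of neighbouring nodes. It gives a finite-sample upper confidence bound for $A_k/A_{k-1}$ under every growth schedule, including schedules that react to the network. The bound is informative when no node sends a large share of the edges. The estimator is consistent at each fixed $k$ if the schedule is exogenous, a positive fraction of the time-steps add nodes, out-degrees are polynomially smaller than the network, and recently born nodes send edges. As an application, one snapshot determines both concave attachment functions of the directed preferential attachment model, at a logarithmic rate, for any unknown node rate bounded away from zero and one.
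\end{abstract}

\section{Introduction}\label{sec:intro}

Under preferential attachment (PA), a node of degree $k$ receives the next edge with probability proportional to a number $A_k$. The shape of $k\mapsto A_k$ determines how strongly early success feeds later success~\cite{ba,krr}. Measuring it is straightforward when edges carry time stamps. Many networks, however, are recorded only once.

Pham, Sheridan and Shimodaira~\cite{pss} asked whether $A_k$ can be recovered from such a record. In their Simple Growth (SG) model, time-step $t$ adds a node with probability $p(t)$, called the node rate, and otherwise adds an edge between existing nodes. The destination of the edge follows the PA rule, and the choice of its source is left open. Their method rests on the formula
\begin{equation}\label{eq:old}
A_k\ \propto\ \frac{\sum_{j>k}n_j}{n_k},
\end{equation}
where $n_k$ counts the nodes of in-degree $k$. They derive it for a convergent node rate. Yet the node rate varies greatly in all three of their time-resolved datasets, and they name this as a weakness of the method.

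The weakness lies in Eq.~(\ref{eq:old}) itself. Suppose that $A_k\equiv1$ and that all nodes arrive before all edges, with a fixed mean degree. The in-degrees are then asymptotically Poisson, and the right side of Eq.~(\ref{eq:old}) is strictly decreasing in $k$. The error occurs at every fixed degree and does not shrink as the network grows. The difficulty is that a large degree may reflect either reinforcement or a long exposure to arriving edges, and a snapshot does not display exposures.

We separate these two explanations by looking at who sent the edges. An edge cannot be older than its source, and the in-degree of the source is a noisy record of the age of the source. A suitable signed weighting of edges by the in-degrees of their sources therefore isolates the most recent edges. The right weights depend on the unknown function $A$. Our main observation is that, when $A$ is concave, the snapshot finds them by itself: they nearly maximize an observable quadratic function, and the maximum value is $n_{k-1}A_{k-1}/A_k$.

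We draw three conclusions. Each concerns a concave $A$, a fixed degree $k$, and a network with $T$ nodes and edges in total.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item In Section~\ref{sec:bound} we obtain an upper confidence bound for $A_k/A_{k-1}$ that holds for every node rate and every source rule. If out-degrees are at most $D$ and $n_{k-1}$ is of order $T$, the allowance for sampling error is $\sqrt{D/T}$ up to logarithms.
\item In Section~\ref{sec:exact} we prove that the bound converges to the true value. Here the schedule of node arrivals and sources must not react to the destinations, the number of nodes must be of order $T$, and $D\le T^{1-\gamma}$ for some $\gamma>0$. In addition, for each $\delta>0$, the nodes born in the last $\delta T$ steps must send a number of edges of order $T$. The schedule is otherwise arbitrary and need not have a limit.
\item In Section~\ref{sec:directed} sources are chosen by a second unknown concave PA function of the out-degree, and $p(t)$ is any sequence bounded away from $0$ and $1$. Both PA functions are then recovered at rate $(\log T)^{-1/6}$.
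\end{enumerate}
None of these results needs the convergence of the normalizing constant that is assumed in~\cite{pss}.

\section{Model and Proposed Method}\label{sec:model}

Section~\ref{sec:sg} describes the model. Section~\ref{sec:ideal} introduces the counts that we use and compares them with those of an idealized network. Section~\ref{sec:formula} proves the variational formula, and Section~\ref{sec:method} turns it into an estimator. The main symbols are collected in Table~\ref{tab:notation}.

\begin{table}[h]
\caption{Notation.\label{tab:notation}}
\centering
\begin{tabularx}{\textwidth}{lX}
\hline
\textbf{Notation} & \textbf{Meaning}\\ \hline
$N(t),\ E(t),\ H(t)$ & Number of nodes, number of edges and total attachment value of $G_t$\\
$A_k,\ \Delta_k,\ r_k$ & PA function, its increment $A_k-A_{k-1}$, and the ratio $A_{k-1}/A_k$\\
$D$ & Bound on the out-degrees\\
$n_k,\ V_k,\ M_k$ & Counts of nodes, edges and pairs of edges in the snapshot\\
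$\bar n_k,\ \bar V_k,\ \bar M_k$ & Their means in the idealized network\\
$J,\ \lambda$ & Largest source in-degree used, and ridge parameter\\
$S,\ s_v$ & Final clock time, and age of node $v$ at that time\\
$P_y(i,j)$ & Transition function of the birth process with rates $A_0,A_1,\ldots$\\
$\phi(\delta)$ & Number of edges sent by nodes born in the last $\lfloor\delta T\rfloor$ steps, divided by $T$\\ \hline
\end{tabularx}
\end{table}

\subsection{The Simple Growth model with an unknown schedule}\label{sec:sg}

The network $G_1$ is a single node. Each later time-step is either a \emph{node step}, which adds an isolated node, or an \emph{edge step}, which adds a directed edge between existing nodes. In an edge step the source is chosen first. Given everything so far, node $v$ is then the destination with probability $A_{d_v}/H$, where $d_v$ is its in-degree and $H=\sum_vA_{d_v}$. Loops and multiple edges are allowed. We observe only $G_T$, without labels.

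The sequence of step types and sources is the \emph{schedule}. An \emph{adaptive} schedule may base each choice on the whole past and on outside randomness. This covers the SG model with any node rate and any source rule. A schedule is \emph{exogenous} if it is drawn before any destination is drawn, with nodes identified by their order of birth. For example, sources may be chosen according to age, out-degree or a latent activity level, by a rule that changes over time. We treat an exogenous schedule as deterministic by conditioning on it.

Since the scale of $A$ has no effect, we set $A_0=1$. Throughout the paper we assume the following.
\begin{enumerate}[label=(\Alph*),start=3]
\item The function $A$ is positive, the increments $\Delta_k=A_k-A_{k-1}$, $k\ge1$, are non-increasing, and $A_1\le L$ for a constant $L\ge2$.
\end{enumerate}
Examples are uniform attachment, affine attachment, and $A_k=(1+k/c)^\alpha$ with $c>0$ and $0\le\alpha\le1$. Assumption (C) implies that $0\le\Delta_k\le L-1$ and $1\le A_k\le Lk$ for $k\ge1$. Hence $H(t)$ is non-decreasing. As $N(t)+E(t)=t$, we also have
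\begin{equation}\label{eq:H}
N(t)\le H(t)\le Lt .
\end{equation}
Our target is $r_k=A_{k-1}/A_k\in[1/L,1]$ for a fixed $k\ge1$. Unless we say otherwise, $C$ denotes a constant that depends only on $k$ and $L$ and may change from line to line.

\subsection{Neighbour counts and an idealized network}\label{sec:ideal}

Fix an integer $J\ge1$. For $0\le j,j'\le J$, define:
\begin{itemize}[itemsep=1pt]
\item $n_m$, the number of nodes $v$ with $d_v=m$;
\item $V_m(j)$, the number of edges $u\to v$ with $u\ne v$, $d_v=m$ and $d_u=j$;
\item $M_m(j,j')$, the number of ordered pairs of edges $(u\to v,\ u'\to v)$ with $u,u',v$ distinct, $d_v=m$, $d_u=j$ and $d_{u'}=j'$.
\end{itemize}
Thus $V_m$ is a vector and $M_m$ is a symmetric matrix. Unless a time is specified, the counts refer to $G_T$.

For the analysis we attach a clock to the growth process. Node steps take no time. In the $e$-th edge step we fix the source, wait for a time $\omega_e/H$, and then draw the destination. The $\omega_e$ are independent standard exponential variables. During the wait, every node $v$ is hit at rate $A_{d_v}$. We write $u(z)$ for the source that is waiting at clock time $z$, and $i(z)$ for its current in-degree. Let $S$ be the final clock time, $b_v$ the birth time of $v$, and $s_v=S-b_v$ its age. An event at time $S-y$ is said to have \emph{lag} $y$.

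Now hold the realized $S$, $(b_v)$ and $i(\cdot)$ fixed, and build an \emph{idealized network} from fresh randomness. Node $v$ carries an independent birth process with rates $A_0,A_1,\ldots$, started from $0$ at time $b_v$. A jump at time $z$ stands for an incoming edge. It receives a \emph{mark}, which is a further independent birth process with the same rates, started from $i(z)$ at time $z$. The mark stands for the in-degree of the source. Let $\bar n_m$, $\bar V_m(j)$ and $\bar M_m(j,j')$ be the expected counts of nodes, jumps and ordered pairs of distinct jumps, classified as above. They are random only through $S$, $(b_v)$ and $i(\cdot)$.

Let $\err$ be the largest absolute difference between a count and its barred version, over $m\le k+1$ and $j,j'\le J$. The following lemma is proved in Appendix~\ref{app:approx}.

\begin{lemma}\label{lem:approx}
For every adaptive schedule under which no out-degree exceeds a constant $D\ge1$,
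\[
\E\,\err\le CJ^3\sqrt{DT}.
\]
\end{lemma}

\subsection{A variational formula for $A_{k-1}/A_k$}\label{sec:formula}

A vector $w\in\mathbb{R}^{J+1}$ gives weight $w_j$ to an edge whose source has final in-degree $j\le J$, and weight zero to other edges. Put $(P_yw)(i)=\sum_{j\le J}P_y(i,j)w_j$. The mean weight of an idealized edge of lag $y$, and its integral, are
\[
h_w(y)=(P_yw)\bigl(i(S-y)\bigr),\qquad U_w(y)=\int_0^yh_w(y')\,dy' .
\]
Define
\[
Q(w)=r_k\bar n_{k-1}-2w^\top\bar V_k+w^\top\bar M_{k+1}w .
\]
The symbols $\mathsf{P}$ and $\mathsf{E}$ refer to auxiliary randomness, with the clock held fixed.

\begin{theorem}\label{thm:formula}
Assume (C). For every realization of the clock, $\bar M_{k+1}$ is positive semidefinite. There are random variables $\zeta_v\in[0,s_v]$, satisfying $\mathsf{P}(\zeta_v\le y)\le Ly$ for $y<s_v$, such that for all $w$,
\begin{equation}\label{eq:formula}
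0\le Q(w)\le\sum_v\mathsf{E}\bigl(1-A_kU_w(\zeta_v)\bigr)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Consider one node, of age $s$, and write $h=h_w$. For a set $\mathbf y\subset(0,s)$ of $m$ lags, let $c(y)$ be the number of its elements that exceed $y$. The density of the event that the node jumps exactly at these lags is
\[
\pi(\mathbf y)=A_0\cdots A_{m-1}\exp\Bigl(-\int_0^sA_{c(y)}\,dy\Bigr),
\]
with respect to Lebesgue measure on ordered $m$-tuples. Fix $\mathbf y$ with $m=k-1$, and set
\[
F(a)=\exp\Bigl(-\int_0^a\Delta_{c(y)+1}\,dy\Bigr),\qquad G(a)=\exp\Bigl(-\int_0^a\Delta_{c(y)+2}\,dy\Bigr).
\]
An extra jump at lag $a$ raises $c$ by one on $(0,a)$. Therefore
\begin{align*}
\pi(\mathbf y\cup\{a\})&=\pi(\mathbf y)\,A_{k-1}F(a),\\
\pi(\mathbf y\cup\{a,a'\})&=\pi(\mathbf y)\,A_{k-1}A_k\,F(a\vee a')\,G(a\wedge a').
\end{align*}
By concavity, $F/G$ is non-increasing, and it equals $1$ at $0$. So there is a random variable $\xi\in[0,s]$ with $\mathsf{P}(\xi>a)=F(a)/G(a)$ for $a<s$. Then
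\[
F(a)=G(a)\,\mathsf{P}(\xi>a),\qquad F(a\vee a')G(a\wedge a')=G(a)G(a')\,\mathsf{P}(\xi>a\vee a').
\]
Let $Y=\int_0^\xi G(a)h(a)\,da$. Fubini's theorem gives
\[
\mathsf{E}Y=\int_0^sF(a)h(a)\,da,\qquad \mathsf{E}Y^2=\int_0^s\!\!\int_0^sF(a\vee a')G(a\wedge a')h(a)h(a')\,da\,da'.
\]
Marks are independent given the jump times. Hence the node contributes
\[
\int\pi(\mathbf y)\,d\mathbf y,\qquad A_{k-1}\int\pi(\mathbf y)\,\mathsf{E}Y\,d\mathbf y,\qquad A_{k-1}A_k\int\pi(\mathbf y)\,\mathsf{E}Y^2\,d\mathbf y
\]
to $\bar n_{k-1}$, $w^\top\bar V_k$ and $w^\top\bar M_{k+1}w$, respectively. The last expression is nonnegative, so $\bar M_{k+1}$ is positive semidefinite. The contribution of the node to $Q(w)$ is exactly
\begin{equation}\label{eq:square}
r_k\int\pi(\mathbf y)\,\mathsf{E}(1-A_kY)^2\,d\mathbf y ,
\end{equation}
which proves that $Q(w)\ge0$.

For the upper bound, take $\xi'\in[0,s]$ independent of $\xi$, with $\mathsf{P}(\xi'>a)=G(a)$ for $a<s$. Put $\zeta=\xi\wedge\xi'$. Then $Y=\mathsf{E}[U_w(\zeta)\mid\xi]$, and $\mathsf{P}(\zeta>a)=F(a)\ge1-La$ for $a<s$. Apply Jensen's inequality in Eq.~(\ref{eq:square}), and note that $r_k\int\pi\le1$. We obtain Eq.~(\ref{eq:formula}) by letting $\zeta_v$ be $\zeta$ with $\mathbf y$ drawn from the normalized density $\pi$. If $s_v=0$, we take $\zeta_v=0$.
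\end{proof}

The lower bound in Eq.~(\ref{eq:formula}) says that
\[
\sup_w\bigl\{2w^\top\bar V_k-w^\top\bar M_{k+1}w\bigr\}\le r_k\bar n_{k-1}.
\]
The upper bound says that equality nearly holds if some $h_w$ resembles a point mass $1/A_k$ at lag zero. In other words, the most recent edges are the extremal ones.

\subsection{A new method for estimating $A_k$ from one snapshot}\label{sec:method}

For a ridge parameter $\lambda>0$, define
\begin{equation}\label{eq:est}
\hat r_k=\frac{V_k^\top(M_{k+1}+\lambda I)^{-1}V_k}{n_{k-1}}
=\frac1{n_{k-1}}\max_w\bigl\{2w^\top V_k-w^\top M_{k+1}w-\lambda\|w\|_2^2\bigr\},
\end{equation}
provided that $n_{k-1}>0$ and $M_{k+1}+\lambda I$ is positive definite. Otherwise set $\hat r_k=0$. The estimate of the PA function is $\hat A_k=(\hat r_1\cdots\hat r_k)^{-1}$. Each $\hat r_k$ requires one linear system of size $J+1$. The method does not estimate the node rate, the source rule, or the age of any node.

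\subsection{Related work}\label{sec:related}

Gao et al.~\cite{gao} proved that Eq.~(\ref{eq:old}) is consistent in PA trees. Pham et al.~\cite{pss} carried it over to the SG model and added a correction for large degrees. Parametric one-snapshot methods are available for trees~\cite{cantwell,gaovdv} and for the linear directed model with constant step probabilities~\cite{wan}. Time-varying node arrivals have been studied for linear PA~\cite{alves,bro}. Bloem-Reddy et al.~\cite{bntl} fit such a model to an unlabelled network by Gibbs sampling, under a parametric law for the arrival times. Hui and Wang~\cite{hui} use the neighbour degrees of hubs to tell linear PA from static random graphs. We know of no earlier consistent nonparametric estimator for networks in which both the node rate and the source rule are unknown.

Several ideas in this paper have a long history. The confounding of reinforcement with unequal exposure is a form of Feller's problem of true and apparent contagion~\cite{feller}. If we ignore sources and take $h$ constant in the proof of Theorem~\ref{thm:formula}, we get
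\[
\frac{A_k}{A_{k-1}}\le\frac{(k+1)\,\bar n_{k+1}/\bar n_k}{k\,\bar n_k/\bar n_{k-1}} .
\]
The right side is a quotient of the ratios in Robbins' empirical Bayes rule~\cite{robbins}. Kernels of the form $F(a\vee a')G(a\wedge a')$ are the single-pair kernels of Gantmacher and Krein~\cite{gk}. The clock is the usual continuous-time embedding~\cite{ak,rudas}. Lemma~\ref{lem:local} below adapts the Blaschke product argument for M\"untz approximation~\cite{be}. Reweighting a noisy proxy of a hidden variable is analogous to the use of proxies in causal inference~\cite{miao}.

\section{The method bounds preferential attachment under every schedule}\label{sec:bound}

\begin{theorem}\label{thm:bound}
Assume (C), and consider any adaptive schedule under which no out-degree exceeds a constant $D\ge1$. For all $T$, $J\ge1$ and $\lambda>0$,
\[
\mathbb{P}\bigl(n_{k-1}(\hat r_k-r_k)>\lambda\bigr)\le\frac{CJ^4\sqrt{DT}}{\lambda}.
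\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:approx} and Markov's inequality, the event
\begin{equation}\label{eq:good}
\err\le\frac{\lambda}{2(J+1)}
\end{equation}
fails with probability at most $CJ^4\sqrt{DT}/\lambda$. On this event, $M_{k+1}$ is within $\lambda/2$ of $\bar M_{k+1}$ in operator norm. Hence $M_{k+1}+\lambda I$ is positive definite. Since $Q(w)\ge0$, every $w$ satisfies
\begin{align*}
2w^\top V_k-w^\top M_{k+1}w&\le r_kn_{k-1}+\err\,\bigl(1+2\|w\|_1+\|w\|_1^2\bigr)\\
&\le r_kn_{k-1}+2\,\err+2(J+1)\,\err\,\|w\|_2^2\\
&\le r_kn_{k-1}+\lambda+\lambda\|w\|_2^2 .
\end{align*}
The result follows from Eq.~(\ref{eq:est}).
\end{proof}

Thus $(\hat r_k-\lambda/n_{k-1})^{-1}$, when positive, is an upper confidence bound for $A_k/A_{k-1}$. For instance, if $A_k=(k+1)^\alpha$, then each degree $k$ yields an upper confidence bound for $\alpha$. A finding that $\alpha<1$ obtained in this way cannot be an artefact of the node rate or of the source rule.

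\section{The method recovers the true PA function when young nodes send edges}\label{sec:exact}

The bound of Theorem~\ref{thm:bound} is not always tight. If every source has in-degree above $J$, then $\hat r_k=0$. We now show that it is tight when young nodes take part in sending edges. Let
\[
\phi(\delta)=\phi_T(\delta)=\frac1T\,\#\{\text{edges whose source was born in the last }\lfloor\delta T\rfloor\text{ steps}\}.
\]
This function is non-decreasing, and $\phi(\delta)\le\delta$.

\begin{theorem}\label{thm:main}
Assume (C), and fix $\gamma\in(0,1]$. For each $T$, consider a deterministic schedule with $N(T)\ge T/L$ and maximum out-degree $D\le T^{1-\gamma}$. Compute $\hat r_k$ with $J=\lceil\log T\rceil$ and $\lambda=T^{3/4}D^{1/4}$.
\begin{enumerate}[label=(\alph*)]
\item If $\liminf_T\phi_T(\delta)>0$ for every $\delta\in(0,1]$, then $\hat r_k\to r_k$ and $\hat A_k\to A_k$ in probability.
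\item Suppose that, for some $\beta\ge1$, we have $\phi_T(\delta)\ge\delta^\beta/L$ for all $\delta\in[1/\log T,1]$. Then there is $C'=C'(k,L,\beta)$ such that
\[
\mathbb{P}\Bigl(|\hat r_k-r_k|+|\hat A_k-A_k|>C'(\log T)^{-1/(3\beta)}\Bigr)\to0,
\]
uniformly over all such functions $A$ and schedules.
\end{enumerate}
\end{theorem}

Both tuning parameters can be read from the snapshot. The proof needs two lemmas, established in Appendices~\ref{app:local} and~\ref{app:average}. For a weight vector $w$, let $g_w(s)=(P_sw)(0)$ be the mean weight of a node of age $s$. The first lemma supplies weights that single out young nodes.

\begin{lemma}\label{lem:local}
For every integer $x\ge2$ there is a vector $w$, supported on $\{0,\ldots,x^2\}$, such that $\|w\|_\infty\le\exp(Cx^2\log x)$ and
\[
|g_w(s)-e^{-xs}|\le\sqrt{x}\,e^{-x/L}e^{-s/2}\qquad\text{for all }s\ge0 .
\]
\end{lemma}

The second lemma says that $U_w$ depends on the sources essentially through their ages. It is the only step that needs more of the schedule than adaptivity allows.

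\begin{lemma}\label{lem:average}
Consider a deterministic schedule with maximum out-degree $D\le T^{1-\gamma}$ and at least $T^{1-\gamma/8}$ nodes. Let $z_0$ be the birth time of node number $\lceil T^{1-\gamma/8}\rceil$. For every deterministic $w\in\mathbb{R}^{J+1}$,
\[
\E\sup_{y\le S-z_0}\Bigl|U_w(y)-\int_0^yg_w\bigl(s_{u(S-y')}\bigr)\,dy'\Bigr|\le CJ^4\|w\|_\infty T^{-\gamma/8}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $x=\lfloor(\log T)^{2/5}\rfloor$, and let $w^\circ$ be given by Lemma~\ref{lem:local}. For large $T$ we have $x^2\le J$. Both $\|w^\circ\|_\infty$ and $e^x$ are $T^{o(1)}$. Let $\delta,\delta'\in(0,1]$, possibly depending on $T$, satisfy
\begin{equation}\label{eq:deltas}
\phi(\delta')>16L^2\delta,\qquad \kappa:=\frac{6Le^{-4L\delta x}}{\phi(\delta)}\le1 .
\end{equation}
These conditions imply $16L^2\delta<\delta'\le1$ and $\phi(\delta)\ge e^{-x}$. We claim that, with probability tending to one,
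\begin{equation}\label{eq:claim}
|\hat r_k-r_k|\le C''\bigl(\delta'+\kappa^2+T^{-\gamma/9}\bigr),
\end{equation}
where $C''$ depends only on $k$, $L$ and a positive lower bound for $\phi(1/(4L))$.

\emph{Step 1: ages.} We have $H\le LT$ throughout, and $H\ge T/(2L)$ during the last $\lfloor\delta T\rfloor$ steps. Chebyshev's inequality for sums of the $\omega_e$ shows that the following statements hold with probability tending to one.
\begin{enumerate}[label=(E\arabic*),itemsep=1pt]
\item Nodes born in the last $\lfloor\delta T\rfloor$ steps have age at most $4L\delta$.
\item For $\delta''\in\{\delta,\delta',1/(4L)\}$, the edges counted by $\phi(\delta'')$ have total waiting time at least $\phi(\delta'')/(2L)$. In particular, nodes born before the last $\lfloor\delta''T\rfloor$ steps are at least this old.
\item $\sum_e\omega_e\le2T$.
\end{enumerate}
Event~(\ref{eq:good}) also has probability tending to one, since $J^4\sqrt{DT}/\lambda\le J^4T^{-\gamma/4}$. We work on all of these events.

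At least $T/(3L)$ nodes are born after node number $\lceil T/(4L)\rceil$ and before the last $\lfloor T/(4L)\rfloor$ steps. By (E2) and (E3), their ages lie between $\phi(1/(4L))/(2L)$ and $8L$. Moreover,
\[
\bar n_{k-1}=\sum_vP_{s_v}(0,k-1),\qquad P_s(0,k-1)\ge e^{-A_ks}\frac{s^{k-1}}{(k-1)!}.
\]
Together with Eq.~(\ref{eq:good}), this gives $n_{k-1}\ge cT$, where $c>0$ depends on the same quantities as $C''$.

\emph{Step 2: concentrating the weight near lag zero.} Let
\[
U^*(y)=\int_0^y\exp\bigl(-xs_{u(S-y')}\bigr)\,dy',\qquad \mu=U^*(S).
\]
By (E1) and (E2), $\mu\ge\phi(\delta)e^{-4L\delta x}/(2L)$. A source is at least as old as its edge, that is, $s_{u(S-y)}\ge y$. This has two consequences. First,
\[
0\le\mu-U^*(y)\le e^{-8L\delta x}\qquad\text{for }y\ge8L\delta .
\]
Second, by Lemma~\ref{lem:local} and $8L\delta\le1/(2L)$, for large $T$ and all $y$,
\[
\Bigl|\int_0^yg_{w^\circ}\bigl(s_{u(S-y')}\bigr)\,dy'-U^*(y)\Bigr|\le2\sqrt x\,e^{-x/L}\le e^{-8L\delta x}.
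\]
By Lemma~\ref{lem:average} and Markov's inequality, with probability tending to one, the integral on the left is within $e^{-8L\delta x}$ of $U_{w^\circ}(y)$ for all $y\le S-z_0$.

Set $w=w^\circ/(A_k\mu)$. Since $3e^{-8L\delta x}/\mu\le\kappa\le1$, we have $\|w\|_\infty\le T^{o(1)}$ and
\begin{equation}\label{eq:flat}
|1-A_kU_w(y)|\le\begin{cases}\kappa,&8L\delta\le y\le S-z_0,\\ 2,&0\le y\le S-z_0.\end{cases}
\end{equation}
We also need a crude bound at larger lags. All birth rates are at least $1$, so $|h_w(y)|$ is at most $\|w\|_\infty$ times the probability that a Poisson variable of mean $y$ is at most $J$. Hence $|U_w(y)|\le(J+1)\|w\|_\infty\le T^{o(1)}$ for all $y$.

\emph{Step 3: applying the formula.} Split the sum in Eq.~(\ref{eq:formula}) into three groups of nodes.
\begin{itemize}[itemsep=1pt]
\item The nodes that precede node number $\lceil T^{1-\gamma/8}\rceil$ contribute at most $T^{1-\gamma/8+o(1)}$ in total. All other nodes have $s_v\le S-z_0$.
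\item Of those other nodes, the ones born in the last $\lfloor\delta'T\rfloor$ steps contribute at most $4\delta'T$ in total, by Eq.~(\ref{eq:flat}).
\item Each remaining node has $s_v>8L\delta$, by (E2) and Eq.~(\ref{eq:deltas}). It contributes at most $\kappa^2+4\,\mathsf{P}(\zeta_v\le8L\delta)\le\kappa^2+32L^2\delta\le\kappa^2+2\delta'$.
\end{itemize}
Thus $Q(w)\le T(6\delta'+\kappa^2+T^{-\gamma/9})$ for large $T$. Using this $w$ in Eq.~(\ref{eq:est}), together with Eq.~(\ref{eq:good}), gives
\[
n_{k-1}\hat r_k\ge r_kn_{k-1}-Q(w)-\lambda T^{o(1)} .
\]
The proof of Theorem~\ref{thm:bound} gives $n_{k-1}\hat r_k\le r_kn_{k-1}+\lambda$. Since $\lambda\le T^{1-\gamma/4}$ and $n_{k-1}\ge cT$, Eq.~(\ref{eq:claim}) follows.

\emph{Step 4: choosing $\delta$ and $\delta'$.} For (a), fix an arbitrarily small $\delta'$, and then fix $\delta$ with $16L^2\delta<\liminf_T\phi_T(\delta')$. Then $\kappa\to0$, so Eq.~(\ref{eq:claim}) yields $\hat r_k\to r_k$.

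For (b), take $\delta=(\log T)^{-1/3}$ and $\delta'=(17L^3\delta)^{1/\beta}$. Then $\phi(\delta')\ge17L^2\delta$. Also $\delta x\ge\frac12(\log T)^{1/15}$, so $\kappa$ tends to zero faster than any power of $\log T$. Equation~(\ref{eq:claim}) gives the stated rate for $\hat r_k$, and all the estimates above are uniform over the stated class.

In both cases the assertion for $\hat A_k$ follows because $r_1,\ldots,r_k\ge1/L$.
\end{proof}

\section{The method recovers both PA functions of a directed network}\label{sec:directed}

We now specialize to a nonparametric version of the directed PA model, whose linear forms go back to~\cite{krr,bbcr}. Step $t$ is a node step with probability $p(t)$, independently of the past. In an edge step, a node of out-degree $j$ is chosen as the source with probability proportional to $B_j$. Uniformly chosen sources are the case $B\equiv1$. Let $\hat A_k$ be the estimator of Theorem~\ref{thm:main}. Let $\hat B_k$ be the same estimator applied to the snapshot with all edges reversed.

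\begin{corollary}\label{cor:directed}
Suppose that $A$ and $B$ satisfy (C) and that $1/L\le p(t)\le1-1/L$ for all $t$. The sequence $p(t)$ is otherwise arbitrary and may depend on $T$. Then, uniformly over these $A$, $B$ and $p$,
\[
\mathbb{P}\bigl(|\hat A_k-A_k|+|\hat B_k-B_k|>C(\log T)^{-1/6}\bigr)\to0 .
\]
\end{corollary}

\begin{proof}
Given the step types, the sequence of sources and the sequence of destinations are independent. Reversing the edges exchanges their roles. So the schedule is exogenous, and it suffices to treat $\hat A_k$. We check that, with probability tending to one, the schedule satisfies the hypotheses of Theorem~\ref{thm:main}(b) with $\beta=2$ and a larger constant in place of $L$.

By Hoeffding's inequality and a union bound, with probability tending to one every run of $n\ge(\log T)^2$ consecutive steps contains at least $n/(2L)$ steps of each type. Condition on such step types. Then $N(t)\ge t/(2L)$ for $2(\log T)^2\le t\le T$.

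Let $\delta\ge1/\log T$. The first half of the last $\lfloor\delta T\rfloor$ steps adds at least $\delta T/(5L)$ nodes, and the second half contains at least $\delta T/(5L)$ edge steps. By Eq.~(\ref{eq:H}) applied to $B$, each of these edge steps selects one of these nodes as its source with conditional probability at least $\delta/(5L^2)$. A Chernoff bound and a union bound over the values of $\lfloor\delta T\rfloor$ give $\phi(\delta)\ge\delta^2/C$ for all such $\delta$, with probability tending to one.

It remains to bound the out-degrees $o_v$. Let $W=\sum_vo_v^2$ and $H^B=\sum_vB_{o_v}$. By concavity, $(B_o-1)/o$ is non-increasing in $o\ge1$. When the network has $E\ge1$ edges, Chebyshev's sum inequality with weights $o_v/E$ gives
\[
\sum_vo_vB_{o_v}\le E+\frac WE\,(H^B-N).
\]
For $t\ge2(\log T)^2$ we have $E\ge1$, $E/H^B\le2L$ and $N/H^B\ge a:=1/(2L^2)$. So the conditional mean increase of $W$ in an edge step is
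\[
1+\frac{2}{H^B}\sum_vo_vB_{o_v}\le1+4L+2(1-a)\frac WE .
\]
Iterate this from $t=\lceil2(\log T)^2\rceil$, where $W\le t^2$. Since $2(1-a)>1$, we obtain $\E W(T)\le C(\log T)^4T^{2-2a}$. As $D^2\le W(T)$, Markov's inequality gives $D\le T^{1-a/2}$ with probability tending to one.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a concave PA function, the ratio $A_{k-1}/A_k$ is governed by a variational formula whose terms can be counted in one snapshot. The formula bounds the strength of PA under any growth schedule. Under the conditions of Theorem~\ref{thm:main}, it also recovers the PA function, although the node rate and the source rule remain unknown.

Four limitations point to further work. First, concavity is what makes Eq.~(\ref{eq:square}) a sum of squares. It admits $(k+1)^\alpha$ for $0\le\alpha\le1$, but it excludes the form $\max(k,1)^\alpha$, $\alpha>0$, used in~\cite{pss}, which is not concave at $k=1$. Second, when the choice of sources depends on in-degrees, we have proved only the one-sided bound. Third, the two-sided rate is logarithmic, and we do not claim that it is optimal. Finally, our results concern fixed degrees, so they do not address the large-degree artefact studied in~\cite{pss}. The performance of the estimator on networks of practical size has not been tested here.

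\appendix

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

Put $K=k+1$, and regard the counts as functions of the clock time $z$. Each node arrival increases $n_0$ and $\bar n_0$ by one. Between arrivals, the forward equations of the idealized network are
\begin{align}
\bar n_m'={}&A_{m-1}\bar n_{m-1}-A_m\bar n_m,\label{eq:n}\\
\bar V_m(j)'={}&A_{m-1}\bar V_{m-1}(j)+A_{j-1}\bar V_m(j-1)-(A_m+A_j)\bar V_m(j)\nonumber\\
&+A_{m-1}\bar n_{m-1}\one_{i(z)=j},\label{eq:V}\\
\bar M_m(j,j')'={}&A_{m-1}\bar M_{m-1}(j,j')+A_{j-1}\bar M_m(j-1,j')+A_{j'-1}\bar M_m(j,j'-1)\nonumber\\
&-(A_m+A_j+A_{j'})\bar M_m(j,j')\nonumber\\
&+A_{m-1}\bigl(\bar V_{m-1}(j)\one_{i(z)=j'}+\bar V_{m-1}(j')\one_{i(z)=j}\bigr).\label{eq:M}
\end{align}
Terms with a negative index vanish. For $m\le K$ and $j,j'\le J$ this is a closed linear system. Denote its matrix by $\mathcal{A}(z)$.

\paragraph{Stability.} Suppose that a bounded vector function $\eta$ satisfies
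\begin{equation}\label{eq:perturbed}
\eta(z)=R(z)+\int_{z_0}^z\mathcal{A}(z')\eta(z')\,dz',\qquad \sup_z\|R(z)\|_\infty\le\rho .
\end{equation}
We claim that
\begin{equation}\label{eq:stable}
\sup_z\|\eta(z)\|_\infty\le CJ^2\rho .
\end{equation}
Consider one coordinate, with loss rate $q$ equal to $A_m$, $A_m+A_j$ or $A_m+A_j+A_{j'}$. Let $f$ be the sum of its gain terms, evaluated at $\eta$. In this coordinate, $\eta-R$ starts at zero and solves $(\eta-R)'=-q(\eta-R)-qR+f$. Hence the coordinate is bounded by $2\rho+\sup|f|/q$.

Since $A$ is non-decreasing, the coefficients of the gain terms of the same kind ($n$, $V$ or $M$) sum to at most $q$. The remaining coefficients sum to at most $2q$. Induction on $m$ shows that the coordinate $n_m$ is bounded by
\begin{equation}\label{eq:stable-n}
2(m+1)\rho .
\end{equation}
Induction on $m+j$ then bounds the $V$ coordinates by $CJ\rho$. Induction on $m+j+j'$ bounds the $M$ coordinates by $CJ^2\rho$. This proves Eq.~(\ref{eq:stable}). The argument is pathwise and does not depend on the length of the time interval.

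\paragraph{The actual counts.} Let $\ell=\lceil\sqrt{DT}\rceil$. A network with at most $\ell$ nodes has all the relevant counts, actual and idealized, bounded by $K^2\ell$. So there is nothing to prove on the event that $N(T)<\ell$. Otherwise, let $z_0$ be the birth time of the $\ell$-th node, and let $\eta$ be the vector of actual minus idealized counts. Then $\|\eta(z_0)\|_\infty\le K^2\ell$, and $H\ge\ell$ from then on. Node arrivals do not change $\eta$.

Each configuration counted by $V$ or $M$ consists of distinct nodes, and each node is hit at the rate given by its in-degree. The drift of the actual counts is therefore the right side of Eqs.~(\ref{eq:n})--(\ref{eq:M}), with one exception. The terms that involve $i(z)$ describe the creation of new configurations. In them, $n_{m-1}$ must omit the waiting source, and $V_{m-1}$ must omit the edges incident to it. This omits at most one node and at most $D+K$ edges, so the drift changes by at most $CD$. Since $S-z_0\le\sum_e\omega_e/\ell$, the largest accumulated change has mean at most $CDT/\ell\le C\sqrt{DT}$.

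Thus Eq.~(\ref{eq:perturbed}) holds, with $R$ the sum of $\eta(z_0)$, this accumulated change, and a vector of martingales. Consider one coordinate, and a hit on a node $v$. Configurations with $v$ as destination change the coordinate by at most $C$. Configurations with $v$ as a source change it by at most $2Ko_v$, where $o_v$ is the final out-degree of $v$. The second kind of change occurs only when $d_v\in\{j-1,j,j'-1,j'\}$ before the hit, hence at most four times per node. The quadratic variation of the martingale is therefore at most
\[
C\Bigl(T+\sum_vo_v^2\Bigr)\le CDT .
\]
There are at most $CJ^2$ coordinates. By Doob's inequality and the Cauchy--Schwarz inequality, the largest martingale supremum has mean at most $CJ\sqrt{DT}$. So $\E\sup_z\|R(z)\|_\infty\le CJ\sqrt{DT}$, and Eq.~(\ref{eq:stable}) completes the proof. \qed

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

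In this appendix $z$ is a complex variable and $m=x^2$. The Laplace transform of $s\mapsto P_s(0,j)$ is
\[
\psi_j(z)=\frac{A_0\cdots A_{j-1}}{(z+A_0)\cdots(z+A_j)} .
\]
The functions $\psi_0,\ldots,\psi_m$ form a basis of the rational functions that vanish at infinity and whose denominator divides $\prod_{j=0}^m(z+A_j)$. Define
\[
\Gamma(z)=\frac{1-x}{(z+x)(z+1)}\prod_{j=1}^m\frac{A_j-x}{1-x-A_j}\cdot\frac{z+1-A_j}{z+A_j}.
\]
If $x$ is one of $A_1,\ldots,A_m$, then $\Gamma\equiv0$. Otherwise $\Gamma$ has a simple pole of residue $1$ at $-x$. In both cases, recalling that $A_0=1$, we can write
\[
\frac1{z+x}-\Gamma(z)=\sum_{j=0}^mw_j\psi_j(z)
\]
with real coefficients $w_j$. So $\Gamma$ is the Laplace transform of $e^{-xs}-g_w(s)$.

All poles of $\Gamma$ have real part at most $-1$, so we may invert along $\operatorname{Re}z=-1/2$. On this line $|z+1-A_j|=|z+A_j|$. Put $\Pi=\prod_{j=1}^m|A_j-x|/(A_j+x-1)$. The Cauchy--Schwarz inequality gives
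\[
|e^{-xs}-g_w(s)|\le\Pi\,e^{-s/2}\,\frac{x-1}{2\pi}\sqrt{\frac{\pi}{x-1/2}}\,\sqrt{2\pi}\le\sqrt x\,\Pi\,e^{-s/2}.
\]
The $j$-th factor of $\Pi$ equals $(1-\rho_j)/(1+\rho_j)\le e^{-2\rho_j}$, where $\rho_j$ is the smaller of $A_j-1/2$ and $x-1/2$ divided by the larger. Since $1\le A_j\le Lx^2$, we have $\rho_j\ge1/(2Lx)$. Hence $\Pi\le e^{-x/L}$.

To bound $w$, integrate around the circle $|z|=R:=2Lx^2$. The function $\psi_l(z)\prod_{i<j}(1+z/A_i)$ is a polynomial if $l<j$, equals $1/(z+A_j)$ if $l=j$, and is $O(|z|^{-2})$ if $l>j$. Therefore
\[
w_j=\frac1{2\pi\mathrm{i}}\oint\Bigl(\frac1{z+x}-\Gamma(z)\Bigr)\prod_{i<j}\Bigl(1+\frac z{A_i}\Bigr)\,dz .
\]
On the circle, $|z+x|^{-1}\le2/R$ and $|\Gamma(z)|\le(2/R)3^m$. Thus $|w_j|\le2(1+3^m)(1+R)^m\le\exp(Cx^2\log x)$. \qed

\section{Proof of Lemma~\ref{lem:average}}\label{app:average}

Write $N_0=T^{1-\gamma/8}$, so that $H\ge N_0$ after time $z_0$. For $j\le J$, define
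\[
\epsilon_{v,j}(z)=\one_{d_v(z)=j}-P_{z-b_v}(0,j)\quad\text{for }z\ge b_v,
\]
and $\epsilon_{v,j}(z)=0$ before $b_v$. Set
\[
Z_j(z)=\int_{z_0}^zH(z')\,\epsilon_{u(z'),j}(z')\,dz' .
\]
By the Chapman--Kolmogorov equation, the difference to be bounded equals
\[
\sum_{j\le J}\int_{S-y}^S\frac{(P_{S-z}w)(j)}{H(z)}\,dZ_j(z).
\]
Each function $y\mapsto P_y(j,l)$ is a difference of two monotone functions with values in $[0,1]$, and $H$ is non-decreasing. So each integrand has supremum and total variation at most $CJ\|w\|_\infty/N_0$. After integration by parts, it suffices to prove that for every $j\le J$,
\begin{equation}\label{eq:Z}
\E\sup_z|Z_j(z)|\le CJ^2T^{1-\gamma/4}.
\end{equation}

Let $u_e$ be the source of edge $e$, which is deterministic, and let $\tau_e$ be the time at which the edge is placed. Edges are placed at rate $H$. Hence
\[
Z_j(z)-\sum_{e:\ z_0<\tau_e\le z}\epsilon_{u_e,j}(\tau_e-)
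\]
is a martingale with at most $T$ jumps, each of size at most one. Its supremum has mean at most $2\sqrt T$.

The edges placed after $z_0$ form a deterministic set. Cut it into consecutive blocks of $\ell=\lceil T^{1-\gamma/2}\rceil$ edges, the last of which may be incomplete. Let $\sigma_e$ be the time at which the wait for the first edge in the block of $e$ begins. Then $\E(\tau_e-\sigma_e)\le\ell/N_0$. The indicator in $\epsilon_{v,j}$ jumps at rate at most $A_J$. The other term has derivative at most $A_J$ in absolute value, and $\epsilon_{v,j}$ does not jump at birth. Therefore
\[
\E\sum_e\bigl|\epsilon_{u_e,j}(\tau_e-)-\epsilon_{u_e,j}(\sigma_e)\bigr|\le\frac{2A_J\ell T}{N_0}\le CJT^{1-3\gamma/8}.
\]

It remains to bound the partial sums of $\epsilon_{u_e,j}(\sigma_e)$. In a given block, let $c_v$ be the number of edges with source $v$. These numbers are deterministic, and $\sum_vc_v^2\le D\ell$. The vector $\bigl(\sum_vc_v\epsilon_{v,j}(z)\bigr)_{j\le J}$ starts from zero at clock time zero and solves Eq.~(\ref{eq:n}) perturbed by martingales. Each node enters and leaves each in-degree at most once, so each martingale has quadratic variation at most $2D\ell$. Equation~(\ref{eq:stable-n}), whose proof applies to every $m$, and Doob's inequality give
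\[
\E\sup_z\Bigl|\sum_vc_v\epsilon_{v,j}(z)\Bigr|\le CJ^2\sqrt{D\ell}.
\]
A partial sum consists of at most $T/\ell$ complete blocks and a remainder of absolute value at most $\ell$. The largest partial sum therefore has mean absolute value at most
\[
CJ^2T\sqrt{D/\ell}+\ell\le CJ^2T^{1-\gamma/4}.
\]
This proves Eq.~(\ref{eq:Z}) and the lemma. \qed

\end{document}
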